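# A Two-Thirds Theorem for 2-Edge Connected Subgraphs and New Cases of the Carr–Ravi Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *2-Edge Connected Subgraph Problem* asks for a cheapest 2-edge connected spanning multigraph under non-negative edge costs. Carr and Ravi conjectured that its optimum is at most $\frac43\,c\cdot x$ for every solution $x$ of the cut relaxation. They proved this for half-integral $x$.

We prove the $\frac43$ bound in two cases that place no restriction on the denominators of $x$. In the first, the edges of value at least $\frac12$ form a 2-edge connected spanning graph, where edges of value at least 1 count twice. This includes all half-integral points. In the second, some Hamilton path costs at most $c\cdot x$. This includes all instances in which a minimum spanning tree is a path.

Both results rest on a new graph theorem. If a graph has two edge-disjoint spanning trees after the deletion of any one edge, then it has a 2-edge connected spanning subgraph of at most two-thirds of its cost. All proofs give polynomial-time algorithms. The general conjecture remains open.

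## 1 Introduction

A network survives the failure of any one link exactly when it is 2-edge connected. The standard lower bound on the cost of such a network comes from a linear program with one constraint for each cut. This paper concerns the quality of that bound.

### 1.1 Formulation

Let $(V,E)$ be a complete graph on $n\ge2$ vertices, with costs $c\ge0$. A *solution* is a 2-edge connected multigraph on $V$, in which every copy of an edge is paid for. We write $\mathrm{OPT}$ for the least cost of a solution.

For $S\subset V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For a vector $x$ and an index set $A$, let $x(A)=\sum_{a\in A}x_a$. The *cut relaxation* is

$$
\begin{array}{lll}
\text{minimize} & c\cdot x\\
\text{subject to} & x(\delta(S))\ge2 & \text{for all } \emptyset\ne S\subsetneq V,\\
& x_e\ge0 & \text{for all } e\in E.
\end{array}\tag{1}
$$

Adding the equations $x(\delta(v))=2$ gives the *subtour relaxation* of the traveling salesman problem. We assume neither these equations nor the triangle inequality.

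Graphs may have parallel edges but no loops. A subgraph of $G$ uses each edge of $G$ at most once. For a vertex set $S$, we write $i_G(S)$, $d_G(S)$ and $e_G(S)$ for the numbers of edges with both ends, exactly one end, and at least one end in $S$. Thus

$$
e_G(S)=i_G(S)+d_G(S),\qquad \sum_{v\in S}d_G(v)=e_G(S)+i_G(S).\tag{2}
$$

The function $e_G$ is submodular and $i_G$ is supermodular. The vector of edge multiplicities of $G$ is $\chi^G$. Running times refer to rational input.

### 1.2 Our results and their significance

Carr and Ravi [5] posed the following conjecture and proved it for half-integral subtour points.

**Conjecture 1.** Every feasible point $x$ of (1) satisfies $\mathrm{OPT}\le\frac43\,c\cdot x$.

The *heavy graph* of $x$ has vertex set $V$. It contains one copy of each edge with $\frac12\le x_e<1$ and two copies of each edge with $x_e\ge1$.

**Theorem 1.** *Let $x$ be feasible for (1), and let $K$ be any 2-edge connected multigraph on $V$. Given $x$ and $K$, one can find in polynomial time a solution of cost at most*
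$$\tfrac23\sum_{e\in E}c_e\max\{2x_e,\chi^K_e\}.$$
*In particular, if the heavy graph of $x$ is 2-edge connected, then $\mathrm{OPT}\le\frac43\,c\cdot x$.*

The heavy graph is 2-edge connected whenever all non-zero values of $x$ are at least $\frac12$, so the theorem contains that of Carr and Ravi. But the hypothesis requires only two halves in each cut, and the rest of the cut may consist of arbitrarily small values. Section 2.2 gives extreme points with unbounded denominators to which the theorem applies.

The second result makes no assumption on the individual values of $x$.

**Theorem 2.** *Let $x$ be feasible for (1), let $r\in V$, and let $T$ be a spanning tree such that*
$$
\sum_{v\in S}\bigl(2-d_T(v)\bigr)\le\tfrac12\,x(\delta(S))\qquad\text{for all }S\subseteq V-r.\tag{3}
$$
*Given $x$, $r$ and $T$, one can find in polynomial time a solution of cost at most $\frac23\bigl(c(T)+c\cdot x\bigr)$.*

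A Hamilton path with one end at $r$ always satisfies (3), because the left side is then at most 1. Hence Conjecture 1 holds whenever some Hamilton path costs at most $c\cdot x$. A minimum spanning tree never costs more than $c\cdot x$ [18], so the conjecture holds for every instance in which some minimum spanning tree is a path. The bound of Theorem 2 is attained by points on a line.

Both theorems come from a statement about graphs. A graph is *$(2,1)$-partition-connected* if, for every partition of its vertex set into $p\ge2$ non-empty parts, at least $2p-1$ edges join different parts. By the tree packing theorem of Tutte and Nash-Williams (see [16]), a connected graph has this property exactly when it has two edge-disjoint spanning trees after the deletion of any one edge.

**Theorem 3.** *Let $G$ be $(2,1)$-partition-connected. For any real edge costs $c$, one can find in polynomial time a 2-edge connected spanning subgraph $H$ of $G$ with $c(H)\le\frac23c(G)$. Consequently, the vector with value $\frac23$ on every edge of $G$ is a convex combination of 2-edge connected spanning subgraphs of $G$.*

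The induction in [5] proves the convex combination statement when $G$ is a 4-regular 4-edge connected graph with one edge deleted. Theorem 3 needs no regularity or parity. For example, it applies to a wheel with one spoke doubled, in which all but two vertices have degree 3.

Any vertex of degree 3 shows that the constant $\frac23$ cannot be lowered. Two edge-disjoint spanning trees alone do not suffice, as a doubled path shows. Neither does 3-edge connectivity, because the Petersen graph has no Hamilton cycle.

### 1.3 Related work

For general points, Wolsey's analysis [18] of Christofides' heuristic gives the ratio $\frac32$. Karlin, Klein and Oveis Gharan [12] lowered it by a very small constant.

Boyd et al. [3] made the half-integral bound of [5] algorithmic. Better ratios are known for special half-integral points: $\frac65$ for half-triangle points [4] and $\frac97$ for half-square points [9].

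Sebő and Vygen [17] proved the ratio $\frac43$ for unweighted graphs. Iwata, Newman and Ravi [10] obtained tours of length $\frac43n$ in 2-connected unweighted graphs with a Hamilton path. This is the closest result to Theorem 2 that we know.

If the edges of value at least 1 contain a spanning tree, the ratio $\frac43$ follows by taking the better of the doubled tree and a factor 2 rounding [11] of its augmentation problem. Theorem 1 contains both this case and the half-integral case.

Frank and Szegő [7] gave a constructive characterization of $(2,1)$-partition-connected graphs by splitting off. Berg and Jordán [2] and Nixon [15] studied admissible splittings in circuits of sparsity matroids, and we use their style of counting. Such constructions need one admissible splitting at a suitable vertex. Our argument needs two at the same vertex, which Lemma 4 provides.

## 2 Motivation

We first describe the plan of the proofs. We then locate the points covered by Theorem 1 among the extreme points of the subtour relaxation.

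### 2.1 A Strategy for Conjecture 1

For half-integral $x$, the vector $2x$ is a 4-edge connected multigraph, and the proof in [5] keeps two-thirds of it. If $x$ is an extreme point that is not half-integral, then $2x$ is not a convex combination of 4-edge connected multigraphs. So that proof cannot be extended by a lossless rounding to half-integral points.

Theorem 3 gives a weaker target for the rounding. A $(2,1)$-partition-connected graph may have many cuts with only three edges. This room lets us round $2x$ at no cost when the heavy graph is 2-edge connected. It also lets us round $\chi^T+x$ at no cost under (3). Theorem 3 then supplies the factor $\frac23$.

### 2.2 The Extreme Points Covered by Theorem 1

**Proposition 1.** *For every $j\ge2$, the subtour relaxation has an extreme point with an edge of value $\frac1{2j}$ whose heavy graph is 2-edge connected.*

*Proof.* Let $a=\frac1{2j}$, and define $x$ as follows.

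- For $i=1,2$, take a path $w^i_0,\dots,w^i_{2j+1}$ with edge values $1,\,1-a,\,1,\dots,1-a,\,1$.
- For $i=1,2$, add a vertex $p_i$ and a triangle of value $\frac12$ on $p_i,w^i_0,w^i_{2j+1}$.
- Give $p_1p_2$ the value 1.
- Give the value $a$ to $w^1_lw^2_{l+1}$ for $1\le l<2j$, and to $w^1_{2j}w^2_1$.

The degree equations hold, and the heavy graph is 2-edge connected.

Let $Q_i$ be the cycle formed by the $i$th path and the edge between its ends. A cut that splits $Q_i$ receives at least 1 from it, so a cut that splits both cycles has value at least 2. Contracting both cycles leaves a 4-cycle of value 1, which settles the cuts that split neither.

For the remaining cuts, we may assume that the shore $S$ splits $Q_1$ and misses $Q_2$. If $p_1\in S$, the edges at $p_2$ contribute a second unit. Otherwise, every support edge leaving $S'=S\cap V(Q_1)$ is in the cut. Since $S'$ induces a forest, $x(\delta(S'))\ge2|S'|-2(|S'|-1)=2$. Thus $x$ is feasible.

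Consider any point of the smallest face containing $x$. Its edges of value 0 and 1 include those of $x$. The degree equations force the value $\frac12$ on both triangles. The other fractional edges form one even cycle, so their values alternate between $a'$ and $1-a'$ for some $a'$. The tight cut $\delta(V(Q_1))$ gives $1+2ja'=2$. Hence the point is $x$. ∎

Carr and Ravi [5] showed that it suffices to treat their *important extreme points*. These have cubic support and a 1-edge at each vertex, and their fractional edges form a Hamilton cycle. If such a point is not half-integral, every component of its heavy graph is a cycle with alternate edges doubled. So these heavy graphs have no bridges, and they can fail the hypothesis of Theorem 1 only by being disconnected.

## 3 The Proof of Theorem 3

Call a graph $C=(W,F)$ with $|W|\ge2$ a *circuit* if

$$
|F|=2|W|-1\qquad\text{and}\qquad i_C(U)\le2|U|-2\quad\text{for all }\emptyset\ne U\subsetneq W.\tag{4}
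$$

These are the minimal graphs that cannot be covered by two forests. We first prove the theorem for circuits.

Fix a circuit with $|W|\ge3$, and omit the subscript $C$. Applying (4) to a non-empty proper subset $Z$ and to its complement gives

$$
e(Z)\ge2|Z|+1\qquad\text{and}\qquad d(Z)\ge3.\tag{5}
$$

A *fragment* is a non-empty proper subset $Z\subset W$ with $e(Z)=2|Z|+1$. Equivalently, its complement attains equality in (4). Call a vertex *cubic* if it has degree 3. The one-vertex fragments are exactly the cubic vertices.

We use three facts.

**(F1)** *Every fragment contains a cubic vertex.* By (2) and (4), the degrees in a fragment $Z$ sum to at most $4|Z|-1$. By (5), each degree is at least 3. Since $W-u$ is a fragment for every $u$, cubic vertices exist.

**(F2)** *If fragments $A,B$ intersect and $A\cup B\ne W$, then $A\cap B$ and $A\cup B$ are fragments.* This follows from (5) and the submodularity of $e$.

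**(F3)** *If fragments $A,B$ are disjoint and $A\cup B\ne W$, then at most one edge joins them. Their union is a fragment if and only if exactly one edge does.* Indeed, if $k$ edges join them, then $e(A\cup B)=2|A\cup B|+2-k$.

Let $v$ be cubic, let $f$ be an edge at $v$, and let $vy,vz$ be the other two edges at $v$. Define
$$C(v,f)=C-v+yz.$$
A *barrier for $(v,f)$* is a fragment $B$ with $v\notin B$ such that $f$ is the only edge between $v$ and $B$. For such a set we have $y\notin B+v$, so $B+v$ is also a fragment by (F3).

**Lemma 1.** *Let $v$ be cubic.*

*(i) If $(v,f)$ has no barrier, then $C(v,f)$ is a circuit. In particular, it has no loop.*

*(ii) Barriers for two different edges at $v$ are disjoint.*

*Proof.* (i) The graph $C(v,f)$ has $|W|-1$ vertices and $2(|W|-1)-1$ edges. Suppose it is not a circuit. Then some $U\subsetneq W-v$ contains $y$ and $z$ and has $i(U)=2|U|-2$. (If $y=z$, take $U=\{y\}$.)

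The other end of $f$ is not in $U$, since otherwise $U+v$ would violate (4). Hence $i(U+v)=2|U+v|-2$, and $W\setminus(U+v)$ is a barrier for $(v,f)$.

(ii) Suppose that two such barriers $A,B$ intersect. The third edge at $v$ ends outside $A\cup B\cup\{v\}$. We can therefore apply (F2) to $A,B$ and to $A+v,B+v$. It shows that $A\cap B$ and $(A\cap B)+v$ are fragments.

By (F3), some edge joins $v$ to $A\cap B$. It must be both the unique edge from $v$ to $A$ and the unique edge from $v$ to $B$. This is a contradiction. ∎

We want a cubic vertex at which at most one edge has a barrier. The next two lemmas find it in the way one finds a leaf of a forest, by entering a branch that cannot be extended.

**Lemma 2.** *Let $B$ be a barrier for $(v,f)$. Let $u\in B$ be cubic, let $g\ne f$ be an edge at $u$, and let $B'$ be a barrier for $(u,g)$. Suppose that $B\cup B'\cup\{v\}\ne W$. Then either $B\cap B'$ is a barrier for $(u,g)$, or $B\cup B'$ is a barrier for $(v,f)$ that properly contains $B$.*

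*Proof.* Suppose first that $B\cap B'\ne\emptyset$. Apply (F2) to $B,B'$ and to $B,B'+u$. Both $B\cap B'$ and $(B\cap B')+u$ are fragments. By (F3), exactly one edge joins $u$ to $B\cap B'$, and this edge must be $g$. So $B\cap B'$ is a barrier for $(u,g)$.

Now suppose that $B\cap B'=\emptyset$. The edge $g$ joins $B$ to $B'$. By (F3), it is the only such edge, and $B\cup B'$ is a fragment. We have $v\notin B'$, since otherwise $f$ would be a second such edge. Applying (F3) to $B\cup B'$ and $\{v\}$ shows that $f$ is the only edge between them. So $B\cup B'$ is a barrier for $(v,f)$. ∎

For a fragment $Z$ and a cubic vertex $u\in Z$, let $\beta_Z(u)$ be the number of edges $g$ at $u$ for which $(u,g)$ has a barrier contained in $Z$.

**Lemma 3.** *For every fragment $Z$ and every $t\in Z$, there is a cubic vertex $u\in Z$ such that either $\beta_Z(u)=0$, or $\beta_Z(u)=1$ and $u\ne t$.*

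*Proof.* We use induction on $|Z|$. We first prove the following claim.

> If $v\in Z$ is cubic and $\beta_Z(v)\ge1$, then some cubic $u\in Z-v$ has $\beta_Z(u)\le1$.

Choose an edge $f=vs$ such that $(v,f)$ has a barrier in $Z$. Let $B$ be inclusion-maximal among the barriers for $(v,f)$ contained in $Z$. Since $|B|<|Z|$, we may apply the induction hypothesis to $B$ and $s$. It gives a cubic vertex $u\in B$ at which at most one edge is *exceptional*, meaning that it equals $f$ or has a barrier inside $B$.

Let $g$ be a non-exceptional edge at $u$, and suppose that $(u,g)$ has a barrier $B'\subseteq Z$. Lemma 2 applies because $B\cup B'\cup\{v\}\subseteq Z\ne W$. Its first outcome makes $g$ exceptional, and its second contradicts the maximality of $B$. Hence $\beta_Z(u)\le1$, which proves the claim.

By (F1) and the claim, some cubic $u_1\in Z$ has $\beta_Z(u_1)\le1$. This vertex satisfies the lemma unless $u_1=t$ and $\beta_Z(t)=1$. In that case, apply the claim again with $v=t$. ∎

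**Lemma 4.** *Every circuit with at least three vertices has a cubic vertex $v$ with two edges $f_1,f_2$ such that both $C(v,f_1)$ and $C(v,f_2)$ are circuits.*

*Proof.* Suppose not. By Lemma 1(i), every cubic vertex then has at least two edges with barriers.

Among all barriers in $C$, choose one of maximum size, say $A$ for $(v,f_0)$. Let $f=vs$ be a second edge at $v$ with a barrier, and let $B$ be an inclusion-maximal barrier for $(v,f)$. Let $w$ be the other end of the third edge at $v$. Then $w\notin A\cup B$, and $A\cap B=\emptyset$ by Lemma 1(ii).

Apply Lemma 3 to $B$ and $s$, obtaining a cubic vertex $u\in B$. At most one edge at $u$ equals $f$ or has a barrier inside $B$. Hence some edge $g\ne f$ at $u$ has a barrier $B'$, but has no barrier inside $B$.

Both outcomes of Lemma 2 are now impossible, so $B\cup B'\cup\{v\}=W$. It follows that $B'\supseteq A+w$, contrary to the choice of $A$. ∎

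With two splittings available, we can use the reduction of Carr and Ravi [5], in the form with modified costs due to Boyd et al. [3].

**Lemma 5.** *For any real costs $c$, every circuit $C$ has a 2-edge connected spanning subgraph of cost at most $\frac23c(C)$.*

*Proof.* We use induction on the number of vertices. A circuit on two vertices consists of three parallel edges, and we take the two cheapest.

Otherwise, take $v,f_1,f_2$ from Lemma 4, and let $f_3$ be the third edge at $v$. Write $c_k=c(f_k)$, and choose the numbering so that $c_1\ge c_2$. In the circuit $C'=C(v,f_1)$, let $h$ be the new edge that replaces $f_2$ and $f_3$. Set $c'(h)=c_3-c_1$, and let $c'$ agree with $c$ on the other edges.

By induction, $C'$ has a 2-edge connected spanning subgraph $H'$ with $c'(H')\le\frac23c'(C')$. Define

$$
H=\begin{cases}
H'-h+f_2+f_3 & \text{if } h\in H',\\
H'+f_1+f_2 & \text{if } h\notin H'.
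\end{cases}
$$

In the first case we subdivide an edge. In the second we attach a new vertex by two edges. Either way, $H$ is 2-edge connected and spans $C$, and $c(H)=c'(H')+c_1+c_2$. Since $c'(C')=c(C)-2c_1-c_2$,

$$
c(H)\le\tfrac23c(C)+\tfrac13(c_2-c_1)\le\tfrac23c(C).\qquad∎
$$

*Proof of Theorem 3.* We use induction on the number of vertices. For one vertex, take the empty subgraph.

Otherwise, the partition into singletons shows that $G$ has at least $2|V(G)|-1$ edges. Choose a minimal non-empty edge set $F$ with $|F|\ge2|W|-1$, where $W$ is the set of ends of edges of $F$. By minimality, $C=(W,F)$ satisfies (4). Lemma 5 gives a subgraph $H_1$ of $C$.

Contract $W$ and delete the loops. The resulting graph $G/W$ is $(2,1)$-partition-connected, because its partitions correspond to partitions of $G$. Induction gives a subgraph $H_2$ of $G/W$.

Finally, let $H_3$ consist of the edges of negative cost that have both ends in $W$ and are not in $F$.

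The union $H=H_1\cup H_2\cup H_3$ is 2-edge connected. Indeed, a cut that splits $W$ contains two edges of $H_1$, and any other cut contains two edges of $H_2$. The sets $H_1,H_2,H_3$ were chosen from three edge sets that partition $E(G)$. Each costs at most two-thirds of the set it was chosen from; for $H_3$ this holds because $\min\{0,c_e\}\le\frac23c_e$. Hence $c(H)\le\frac23c(G)$.

Coverability by two forests can be tested in polynomial time by matroid union [16]. We can therefore find $F$, and we can find the splittings of Lemma 4 by trying all candidates. There are $O(|V(G)|)$ reductions in total. Each at most doubles the largest absolute cost, so the algorithm is polynomial.

If the everywhere-$\frac23$ vector were outside the convex hull of the 2-edge connected spanning subgraphs, a separating hyperplane would give costs that violate the inequality just proved. ∎

## 4 The Proofs of Theorems 1 and 2

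Fix a multigraph $K$ on $V$ and a root $r\in V$. We want to add edges to $K$ so that it becomes $(2,1)$-partition-connected.

Replace each edge $uv\in E$ by two opposite arcs, each of cost $c_{uv}$, as in Khuller and Vishkin [14]. Let $\delta^-(S)$ be the set of arcs entering $S$. We use a variable $z_a\ge0$ for each arc and a real variable $m_v$ for each $v\ne r$. Let $P(K,r)$ be the polyhedron defined by $z\ge0$ and, for all non-empty $S\subseteq V-r$,

$$
z(\delta^-(S))+m(S)\ge i_K(S)+2,\tag{6}
$$

$$
m(S)\le e_K(S)-1.\tag{7}
$$

One may think of $m_v$ as the in-degree of $v$ in an orientation of $K$. Then (6) asks for two arcs entering $S$, and (7) asks for one arc of $K$ leaving $S$.

This view of partition-connectivity comes from Frank's orientation theory [6]. The integrality proof below is the usual uncrossing argument for submodular flows [16]. Related systems appear in [1, 13].

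**Lemma 6.** *Every vertex of $P(K,r)$ is integral.*

*Proof.* Let $(z,m)$ be a vertex, and delete the columns of the arcs with $z_a=0$. The remaining coordinates form the unique solution of the tight constraints (6) and (7).

Put $g(S)=z(\delta^-(S))+m(S)-i_K(S)$. For any $S,S'\subseteq V-r$,
$$g(S)+g(S')\ge g(S\cap S')+g(S\cup S')+\zeta,$$
where $\zeta$ is the total value of the arcs between $S\setminus S'$ and $S'\setminus S$.

Suppose that $S,S'$ intersect and are tight for (6). Then their intersection and union are tight, and $\zeta=0$. On the remaining columns, the rows of $S$ and $S'$ therefore have the same sum as the rows of $S\cap S'$ and $S\cup S'$. The same conclusions hold for (7), since $e_K(S)-m(S)$ is submodular.

Choose a maximal laminar family $\mathcal L_1$ of sets tight for (6), and a maximal laminar family $\mathcal L_2$ of sets tight for (7). Their rows span all tight rows. To see this, say that two sets *overlap* if they intersect and neither contains the other. A tight set that overlaps no member of its family belongs to that family. If a tight set $S$ overlaps a member $S'$, then $S\cap S'$ and $S\cup S'$ each overlap fewer members than $S$ does. The row identity completes an induction on this number.

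Within each family, replace the row of every set by that row minus the original rows of its maximal proper subsets in the family. Then negate the rows of $\mathcal L_2$. This gives an equivalent system with integral right-hand sides. Its columns are as follows.

- The column of $m_v$ has $+1$ at the smallest member of $\mathcal L_1$ containing $v$, and $-1$ at the smallest member of $\mathcal L_2$ containing $v$, when these members exist.
- The column of an arc $(u,v)$ is zero if the arc enters no member of $\mathcal L_1$. Otherwise it has $+1$ at the smallest member containing $v$, and $-1$ at the smallest member containing both $u$ and $v$, if there is one.

All other entries are zero. A matrix with entries in $\{0,\pm1\}$, and with at most one $+1$ and at most one $-1$ in each column, is totally unimodular. Hence the unique solution is integral. ∎

**Lemma 7.** *Let $(z,m)\in P(K,r)$ be integral. Form $G$ from $K$ by adding $z_a$ undirected copies of every arc $a$. Then $G$ is $(2,1)$-partition-connected.*

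*Proof.* Let $S_0,S_1,\dots,S_k$ partition $V$, with $r\in S_0$ and $k\ge1$. Put $Y=V\setminus S_0$. The number of edges of $K$ between different parts is $e_K(Y)-\sum_{j\ge1}i_K(S_j)$. The number of added edges between different parts is at least $\sum_{j\ge1}z(\delta^-(S_j))$.

By (6) for $S_1,\dots,S_k$ and (7) for $Y$, the total is at least
$$e_K(Y)+2k-m(Y)\ge2k+1=2(k+1)-1.\qquad∎$$

We can now state the general rounding theorem.

**Theorem 4.** *Given $K$ and $r$, one can find in polynomial time a solution whose cost is at most $\frac23\bigl(c(K)+c\cdot z\bigr)$ for every $(z,m)\in P(K,r)$.*

*Proof.* The polyhedron is non-empty: take $m=-\mathbf 1$ and $z$ large. It contains no line, since $z\ge0$ and $m_v\le d_K(v)-1$. Also $c\cdot z\ge0$ on it. So $c\cdot z$ is minimized at a vertex $(z^*,m^*)$.

The constraints can be separated by submodular function minimization, so the ellipsoid method finds such a vertex in polynomial time [16]. It is integral by Lemma 6. By total unimodularity and Cramer's rule, its entries are bounded by a polynomial in $n$ and the number of edges of $K$.

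Lemma 7 gives a $(2,1)$-partition-connected graph of cost $c(K)+c\cdot z^*$. Apply Theorem 3 to this graph. ∎

It remains to exhibit a suitable fractional point in each of the two cases.

*Proof of Theorem 1.* Let $y_e=\max\{0,\,2x_e-\chi^K_e\}$. Choose any root $r$. Give both arcs of each edge $e$ the value $z_a=\frac12y_e$, and put $m_v=\frac12d_K(v)$. By (2),
$$m(S)=i_K(S)+\tfrac12d_K(S)=e_K(S)-\tfrac12d_K(S).$$

Constraint (7) holds because $d_K(S)\ge2$. Constraint (6) holds because
$$z(\delta^-(S))+m(S)-i_K(S)=\tfrac12\bigl(y(\delta(S))+d_K(S)\bigr)\ge x(\delta(S))\ge2.$$

Finally, $c(K)+c\cdot z=\sum_ec_e\max\{2x_e,\chi^K_e\}$, so Theorem 4 gives the stated bound. If $K$ is the heavy graph, then $\chi^K\le2x$, and the bound equals $\frac43\,c\cdot x$. ∎

*Proof of Theorem 2.* Put $b_v=2-d_T(v)$ for $v\ne r$. We use Gale's supply–demand theorem [16], with $r$ as an unrestricted source. It states that a flow with net inflow at least $b_v$ at every $v\ne r$ exists if and only if, for every $S\subseteq V-r$, the capacity entering $S$ is at least $b(S)$.

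With capacities $\frac12x$, this condition is (3). So there are numbers $\varphi(u,v)=-\varphi(v,u)$ such that
$$|\varphi(u,v)|\le\tfrac12x_{uv}\qquad\text{and}\qquad\sum_u\varphi(u,v)\ge b_v\quad\text{for all }v\ne r.$$

Take $K=T$, and set
$$z_{(u,v)}=\tfrac12x_{uv}+\varphi(u,v),\qquad m_v=d_T(v)-1.$$
Then $z\ge0$ and $c\cdot z=c\cdot x$.

Let $S\subseteq V-r$ be non-empty. We have
$$z(\delta^-(S))\ge\tfrac12x(\delta(S))+b(S)\ge1+b(S),\qquad m(S)=|S|-b(S).$$
Since $i_T(S)\le|S|-1$, adding these gives (6). By (2), we also have
$$m(S)=e_T(S)+i_T(S)-|S|\le e_T(S)-1,$$
which is (7). Theorem 4 completes the proof. ∎

## 5 Concluding Remarks

We have not proved Conjecture 1 in general, and our results do not improve the best known ratio for arbitrary points. By Theorem 3, the conjecture would follow from a positive answer to this question:

> For every feasible point $x$ of (1), does $2x$ dominate a convex combination of $(2,1)$-partition-connected multigraphs?

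Lemmas 6 and 7 give a positive answer when the heavy graph is 2-edge connected. Every $(2,1)$-partition-connected graph is 3-edge connected. So a full answer would also settle, for multigraphs, the case $k=4$ of the conjecture that fractional $k$-edge connectivity can be rounded to integral $(k-1)$-edge connectivity at no cost. Fu, Klein and Koh [8] recently proved the case $k=3$ without repeating edges.

A natural next case is that of a connected heavy graph with bridges. There the choice $m_v=\frac12d_K(v)$ violates (7) by $\frac12$ on the cuts given by the bridges, and satisfies all other constraints.
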